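# How Far Should Lazy Search Look? Limit Shapes of Lazy Receding-Horizon A\* on Homogeneous Random Roadmaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy Receding-Horizon A\* (LRA\*) interpolates between LWA\* and LazySP through a lookahead $\alpha$. We ask how large $\alpha$ must be for LRA\* to evaluate as few edges as LazySP in a large random world. We consider Poisson roadmaps in $\mathbb R^D$ with stationary, isotropic, ergodic clutter that leaves the free space well connected, and with a small rate $\nu>0$ of independently colliding samples. Let $R\to\infty$ be the distance from source to target.

The edges evaluated by LazySP fill a heart bounded by logarithmic spirals. For every $\alpha=o(R)$, those evaluated by LRA\* fill a strictly larger Cartesian oval, so matching LazySP takes a lookahead of order $R$. Inside the heart, however, and on average over $\nu$, any lookahead tending to infinity makes asymptotically the same evaluations as LazySP. After a further average over $\log R$, the overhead of a large constant lookahead tends, in measure in $\nu$, to the ratio of the two volumes. In the plane, with the roadmap distance as heuristic, this ratio is an elementary function whose maximum is numerically $1.147$. Finally, for fixed operation costs, the lookahead that minimizes expected planning time stays bounded.

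## 1 Introduction

In sampling-based motion planning, testing an edge for collision usually costs far more than any other step of the search. Lazy algorithms therefore postpone these tests. LWA\* (Cohen, Phillips, and Likhachev 2014) looks one unevaluated edge ahead, while LazySP (Dellin and Srinivasa 2016) looks all the way to the target.

Mandalika, Salzman, and Srinivasa (2018) placed both in one family, LRA\*, indexed by a lookahead $\alpha$. They proved that the set $E_\alpha$ of evaluated edges shrinks as $\alpha$ grows. In experiments on random worlds, they found that an intermediate lookahead gives the least planning time.

Monotonicity does not say how quickly $E_\alpha$ shrinks, or to what. We ask: *in a large random world, which edges does a given lookahead evaluate, and how far must LRA\* look to match LazySP?*

Our approach is to view lazy search as a race. A wavefront spreads from the source along collision-free edges. LazySP evaluates an edge exactly when a runner who ignores collisions can leave the wavefront by that edge and reach the target without being overtaken. The runner must first break away locally and then complete a long journey. A short lookahead detects failures of the first kind, and only a very long one detects failures of the second kind.

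For the random worlds of Section 4, our contributions are as follows.

1. We determine the limit shape of $E_\alpha$ for $\alpha=\infty$ and for all $\alpha=o(R)$. A lookahead of order $R$ is necessary and sufficient to match LazySP asymptotically (Section 5.2).
2. We show that, on average over $\nu$, all lookaheads $1\ll\alpha\ll R$ evaluate essentially the same edges, and agree with LazySP inside its shape. Averaged over scales, their overhead is an explicit ratio of volumes (Section 5.3).
3. We show that LRA\* makes $\Omega(\min(\alpha,R)R^D)$ node updates in expectation, so that the best lookahead does not grow with the problem (Section 5.4).

## 2 Related Work

Haghtalab et al. (2018) proved that forward LazySP makes $O(n/p)$ evaluations with high probability on an $n$-vertex graph whose edges are free independently with probability $p$. They also gave a matching worst-case lower bound on multigraphs. Mandalika et al. (2019) generalized LRA\* and, using the roadmap distance as heuristic, obtained a variant that evaluates the same edges as LazySP with fewer rewires. Neither work quantifies how $E_\alpha$ depends on $\alpha$. The average-case analysis of A\* on random Euclidean graphs goes back to Sedgewick and Vitter (1986).

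Our tools come from first-passage percolation. Lemma 4 is a standard shape theorem (Kingman 1968; Boivin 1990), and the strict inequality in Lemma 2 is in the spirit of van den Berg and Kesten (1993). Our race resembles competition between two growing species. Hearts bounded by logarithmic spirals, and Cartesian ovals, are known to arise in deterministic competition (Blair-Stahn 2012, Proposition 3.28). The device of slightly helping the faster competitor, and concluding for typical parameter values, is due to Häggström and Pemantle (2000).

What we add is the link to lazy search, together with an analysis fine enough to count individual edge evaluations.

## 3 Algorithmic Background

Let $\mathcal G$ be an undirected graph with source $s$, target $t$ and positive lazy weights $\hat w$. The true weight of an edge is $\hat w$ if it is free and $\infty$ if it is in collision. Let $g(v)$ be the true distance from $s$ to $v$, and assume that $w^*=g(t)<\infty$. We also assume that distinct simple paths with the same endpoints have distinct lazy weights, and that lazy balls are finite. The heuristic $h\ge0$ is consistent, with $h(t)=0$.

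At any stage, let $P(v)$ be the shortest path from $s$ to $v$ that avoids the edges already found in collision, and let $\hat g(v)\le g(v)$ be its lazy weight. The *tail* of $v$ is the part of $P(v)$ from its first unevaluated edge onward. If the tail is empty, $v$ is *settled* and $\hat g(v)=g(v)$.

We describe LRA\* in the constant-depth form of Mandalika et al. (2019). The candidates are the vertices whose tail has exactly $\alpha$ edges, together with $t$ if its tail has at most $\alpha$ edges. Each iteration selects a candidate minimizing the key $\hat g+h$ and evaluates the first edge of its tail. The search stops when $t$ is settled. The cases $\alpha=1$ and $\alpha=\infty$ are LWA\* and forward LazySP.

We orient each edge of $E_\alpha$ in the direction of the tail on which it was evaluated. An oriented edge *lies in* a region if its first vertex does.

## 4 Problem Formulation

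Fix $D\ge2$. The samples form a Poisson process of intensity $\lambda$ in $\mathbb R^D$. Samples within distance $1$ are joined by an edge, whose lazy weight is its length. A random set of edges is in collision. We assume that the joint law of samples and collisions is invariant under rotations and translations, and ergodic under translations. Collisions may be correlated, as they are when caused by obstacles.

We then add an independent Poisson process of *faulty samples*, of intensity $\nu\in[0,\nu_0]$. They are connected by the same distance rule, and all their edges are in collision. The resulting graphs $\mathcal G_\nu$ are coupled so as to increase with $\nu$. True distances do not depend on $\nu$.

We assume throughout that the world is **tame**, in the following sense.

- The free edges form a unique infinite component $\mathcal C$. Write $[x]$ for the vertex of $\mathcal C$ nearest to $x\in\mathbb R^D$. Write $d(x,y)$ and $\hat d(x,y)$ for the true and lazy distances between $[x]$ and $[y]$.
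- Call the components of $\mathcal G_{\nu_0}-\mathcal C$ *pockets*. The following variable has finite moments of all orders:
$$X=\sup_{|y|\le1}\big(|[y]|+d(0,y)\big)+\text{(size of the largest pocket meeting }B(0,1)).$$

**Lemma 1.** *Place unit-ball obstacles at the points of an independent Poisson process of intensity $\theta\ge0$. Let an edge be in collision if it meets an obstacle, and otherwise independently with probability $q<1$. This world is tame if $\lambda$ is large enough and $\theta,\nu_0$ are small enough, depending on $D$ and $q$.*

**Lemma 2.** *There are constants $c\ge\hat c(\nu)\ge1$ such that $d(0,x)/|x|\to c$ and $\hat d(0,x)/|x|\to\hat c(\nu)$ in $L^1$ as $|x|\to\infty$. The function $\hat c$ is nonincreasing, and $\hat c(\nu)<c$ for $\nu>0$.*

We call $\mu=c/\hat c$ the *detour factor*, and put $\kappa=\sqrt{\mu^2-1}$. The query is $s=[0]$, $t=[Re_1]$, with $R\to\infty$. We allow three heuristics, each described by a strength $\eta$:

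| heuristic $h(v)$ | $0$ | Euclidean distance to $t$ | lazy roadmap distance to $t$ |
|---|---|---|---|
| strength $\eta$ | $0$ | $1/\hat c$ | $1$ |

We write "whp" for "with probability tending to one". Constants may depend on the law of the world.

## 5 Limit Shapes, Optimality and Complexity

We state the results here and defer all proofs to the appendices.

### 5.1 Which edges are evaluated

Consider a walk $(v_0,\dots,v_k)$ with $k\ge1$ and $g(v_0)<\infty$. It may use edges in collision. Its *arrival time* at $v_i$ is $g(v_0)+\hat w(v_0,\dots,v_i)$. Its *lead* there is $g(v_i)$ minus the arrival time. The walk is *leading* if its lead is never negative.

**Lemma 3.** *In any graph as in Section 3:*

*(a) $E_\infty$ is the set of first edges of leading walks that end at $t$, and $E_\infty\subseteq E_\alpha$.*

*(b) Every $(u,u')\in E_\alpha$ satisfies $g(u)+h(u)\le w^*$. It begins a leading simple path that has $\alpha$ edges or ends at $t$.*

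*(c) Suppose a leading walk arrives at $v$ at a time $T<w^*-h(v)$. Suppose also that $T<g(x)$ for every $x$ fewer than $\alpha$ edges from $v$. Then its first edge is in $E_\alpha$.*

### 5.2 Limit shapes

Let $\varphi(x)\in[0,\pi]$ be the angle between $x$ and $e_1$. Define
$$\mathsf{Heart}=\{0\}\cup\{x\ne0:\ |x|\le e^{-\varphi(x)/\kappa}\},\qquad \mathsf{Oval}=\{x:\ \mu|x|+\eta|x-e_1|\le\mu\}.$$
Both lie in the unit ball. Writing $|x|=e^{-y}$ and taking $\eta=1$, the two conditions become
$$\varphi/2\le\kappa y/2\qquad\text{and}\qquad\sin(\varphi/2)\le\kappa\sinh(y/2).\tag{1}$$
The oval grows as $\eta$ decreases. Hence it always contains the heart, and their difference contains a ball.

**Theorem 1.** *Fix a tame world and $\nu\in(0,\nu_0]$. Let $S=\mathsf{Heart}$ if $\alpha=\infty$, and $S=\mathsf{Oval}$ if $\alpha=o(R)$.*

*(a) The set of first vertices of $E_\alpha$, scaled by $1/R$, converges in probability to $S$ in Hausdorff distance.*

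*(b) For every ball $B\subseteq S$ and $\varepsilon>0$ there is $\zeta>0$ with the following property. For large $R$, with probability at least $1-\varepsilon$, at least $\zeta R^D$ in-collision edges of $E_\alpha$ lie in $RB$.*

**Corollary 1.** *Under the same assumptions on the world, $\mathbb E|E_\alpha|=\Theta(R^D)$ uniformly in $1\le\alpha\le\infty$. If $\alpha=o(R)$, then*
$$\liminf_{R\to\infty}\ \mathbb E|E_\alpha|\big/\mathbb E|E_\infty|>1.$$
*There is a constant $C_1$ such that $\alpha\ge C_1R$ gives $E_\alpha=E_\infty$ whp.*

### 5.3 Edge optimality inside the heart

Shapes alone do not compare edge counts, since the algorithms could fill their shapes with different densities. Let $Z_k$ be the set of first edges of leading simple paths with $k$ edges. This set depends on neither the target nor the heuristic. The next theorem says that both algorithms evaluate $Z_k$, each within its own shape.

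**Theorem 2.** *In a tame world, let $R,\alpha,k\to\infty$ along any sequence with $\alpha,k=o(R)$. Then*
$$\int_0^{\nu_0}\mathbb E\Big[\,\big|E_\infty\,\triangle\,(Z_k\cap R\,\mathsf{Heart})\big|+\big|E_\alpha\,\triangle\,(Z_k\cap R\,\mathsf{Oval})\big|\,\Big]\,d\nu=o(R^D).$$

For example, lookaheads $\log\log R$ and $R/\log R$ differ on only $o(R^D)$ edges, on average over $\nu$.

The density of $Z_k$ is the same in all directions from the origin, but we do not prove that it converges with distance. To compare totals, we therefore give equal weight to every scale:
$$N_\alpha(L)=\frac1{\log L}\int_1^L\frac{\mathbb E|E_\alpha|}{R^D}\,\frac{dR}R .$$

**Corollary 2.** *In a tame world, let $\Gamma=\operatorname{vol}(\mathsf{Oval})/\operatorname{vol}(\mathsf{Heart})$. For every $\varepsilon>0$,*
$$\lim_{\alpha\to\infty}\ \limsup_{L\to\infty}\ \operatorname{Leb}\Big\{\nu\in(0,\nu_0]:\ \Big|\frac{N_\alpha(L)}{N_\infty(L)}-\Gamma\Big|>\varepsilon\Big\}=0.$$
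*For $D=2$ and the roadmap heuristic,*
$$\Gamma=\frac{4(1+\kappa^2)\big((\kappa^2+3)\arctan\kappa-3\kappa\big)}{\kappa^5\,(1-e^{-2\pi/\kappa})}.\tag{2}$$

Here the lookahead is held constant while the problem grows. Some values of (2) are:

| $\kappa$ | $\to0$ | $0.5$ | $1$ | $1.5$ | $2$ | $5$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\Gamma$ | $16/15$ | $1.097$ | $1.135$ | $1.147$ | $1.143$ | $1.091$ | $1$ |

Numerically, the maximum is about $1.147$.

### 5.4 Complexity

Charge $c_{\rm eval}>0$ for an edge evaluation. Charge $c_{\rm node}>0$ each time a node is inserted, updated or removed, as in the implementation of Mandalika, Salzman, and Srinivasa (2018). The heuristic is taken as given.

**Theorem 3.** *Fix a tame world and $\nu\in(0,\nu_0]$. LRA\* makes $\Omega(\min(\alpha,R)\,R^D)$ node updates in expectation, uniformly in $\alpha$. There is a constant $C_2$ such that, for fixed costs and large $R$, every lookahead whose expected cost is at most that of LWA\* satisfies*
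$$\alpha\le C_2\,(1+c_{\rm eval}/c_{\rm node}).$$

### 5.5 Discussion: lookahead or heuristic?

With the roadmap heuristic, $\Gamma$ depends on the clutter only through the detour factor. In the plane, and in the averaged sense of Corollary 2, a large constant lookahead then costs about 15% more evaluations than LazySP at worst. Removing that excess within LRA\* takes a lookahead of order $R$, and hence $\Omega(R^3)$ node updates.

A weaker heuristic behaves differently. For fixed $\eta<1$ and $\mu\to1$, the heart collapses to a segment, while the oval still contains a ball of radius $(1-\eta)/(1+\eta)$. Thus $\Gamma$ is unbounded, and no sublinear lookahead makes up for the weak heuristic.

## 6 Future Work

**Removing the averages.** Theorems 1 and 3 use faulty samples only to ensure that $\mu>1$. Theorem 2 uses them to exclude runners that survive for long without gaining a lead. We do not prove Theorem 2 for each fixed $\nu$, or Corollary 2 without averaging over scales.

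**Linear lookahead.** We have not determined how the oval turns into the heart when $\alpha$ is proportional to $R$.

**Rates.** Our arguments give no rate of convergence in $\alpha$. Such a rate could turn Theorem 3 into a rule for choosing the lookahead.

## Appendix A: Random Worlds: Proofs for Section 4

**Proof of Lemma 1.** We use a standard block argument (compare Antal and Pisztora 1996). Invariance is clear, and ergodicity follows from the finite range of dependence.

Tile space by cubes of side $1/(3\sqrt D)$. The *block* of a cube is its union with the cubes touching it, and has diameter $1$. Call a cube *open* if:

- it contains a sample;
- its block meets no obstacle and contains no faulty sample;
- any two samples of the block are joined within it by a free path of at most two edges.

These events have a bounded range of dependence. Their probability tends to $1$ as $\lambda\to\infty$ and $\theta,\nu_0\to0$.

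Link closed cubes that are within distance $2$ of each other. Counting paths shows that the diameters of the resulting clusters have exponential tails. So there is a radius $\rho\ge10$, with an exponential tail, such that for all $r\ge\rho$ every cluster meeting $B(0,r)$ has diameter below $r/10$.

The exterior boundary of a finite connected union of cubes is connected (Timár 2013). Lattice paths can therefore be rerouted around closed cubes, and the open cubes have a unique infinite component $U$. All samples in $U$ lie in one free component. A roadmap path with no vertex in $U$ stays within a single cluster and the regions that it encloses. Thus $\mathcal C$ is unique.

Moreover, for a constant $M$, the ball $B(0,M\rho)$ contains every pocket meeting $B(0,1)$. It also contains a simple free path from $[0]$ to $[y]$ for each $|y|\le1$. Hence $X$ is at most $M\rho$ plus twice the number of vertices in that ball, and has all moments. ∎

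**Lemma 4.** *The limits $c\ge\hat c\ge1$ of Lemma 2 exist. For fixed $M$, uniformly over $x,y\in B(0,Mn)$,*
$$d(x,y)=c|x-y|+o(n),\qquad \hat d(x,y)=\hat c|x-y|+o(n),\qquad |[x]-x|=o(n),$$
*and every pocket meeting $B(0,Mn)$ has $o(n)$ vertices. These errors are $o(n)$ in probability. Also, for all finite $p$ and all $r\ge1$,*
$$\big\|\sup\nolimits_{|y|\le r}d(0,y)\big\|_p=O(r).\tag{3}$$

*Proof.* Tameness and the triangle inequality give $\|d(x,y)\|_p=O(1+|x-y|)$. Chain through dyadic grids, down to a mesh below $1/\sqrt D$. The grid of mesh $2^j$ contributes the maximum of $O((r/2^j)^D)$ terms of norm $O(2^j)$. This maximum has norm $O((r/2^j)^{D/p}2^j)$. Summing over $j$ with $p>D$ gives (3).

By Kingman's subadditive ergodic theorem, $d(0,ne)/n$ converges almost surely and in $L^1$ for each unit vector $e$. The limit is translation invariant, hence constant. By isotropy it does not depend on $e$.

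Now cover $B(0,Mn)$ by $O(\varepsilon^{-D})$ balls of radius $\varepsilon n$. The distances between their centers, divided by $n$, converge. By (3), the largest $d$-diameter of these balls has norm $O(\varepsilon^{1-D/p}n)$. Letting $\varepsilon\to0$ proves the estimate for $d$. The same argument applies to $\hat d\le d$. The last two estimates hold because the maximum of $O(n^D)$ copies of $X$ is $o(n)$ in probability. ∎

By stationarity, Lemma 4 holds around any center.

**Lemma 5.** *There is $b>0$ such that the following hold as $n\to\infty$, uniformly in $z$.*

*(a) Whp, every simple $n$-edge path of $\mathcal G_{\nu_0}$ starting in $B(z,n)$ has lazy weight at least $bn/5$.*

*(b) For $\nu<\nu'$ there is $a\in(0,1]$ with this property. Let such a path $(v_0,\dots,v_n)$ be chosen in $\mathcal G_\nu$, as a function of the world at intensity $\nu$. Whp, uniformly in the choice, it can be shortened by $an$ in $\mathcal G_{\nu'}$ by replacing vertices other than $v_0,v_1,v_n$ with faulty samples.*

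*Proof.* There are $m=\lfloor(n-1)/2\rfloor$ even indices $i$ with $2\le i<n$. Call such an index a *corner* if
$$|v_{i-1}-v_i|+|v_i-v_{i+1}|\ge|v_{i-1}-v_{i+1}|+b.$$
Let $p_b$ be the probability that two independent uniform steps in the unit ball fail this inequality. Since $D\ge2$, we have $p_b\to0$ as $b\to0$.

Let $\Lambda$ be the mean degree of $\mathcal G_{\nu_0}$. By the Mecke formula, the expected number of paths with at least $m/2$ non-corners is $O(n^D\Lambda^n2^mp_b^{m/2})$. For small $b$ this tends to zero. So whp every path has at least $n/5$ corners, which proves (a).

At a corner, any new sample within $b/4$ of the midpoint of $v_{i-1}v_{i+1}$ is adjacent to both vertices. Using it in place of $v_i$ saves at least $b/2$. Given the world at intensity $\nu$, each corner receives such a sample with a fixed positive probability.

Whp, no ball of radius $3$ centered in $B(z,2n)$ contains more than $\sqrt n$ vertices of $\mathcal G_\nu$. Each of these events is then independent of all but $\sqrt n$ of the others. Their count has mean $\Omega(n)$ and variance $O(n^{3/2})$, and Chebyshev's inequality gives (b). ∎

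**Proof of Lemma 2.** The limits exist by Lemma 4, and the coupling gives monotonicity. Apply Lemma 5(b), from intensity $0$ to $\nu$, to the first $n$ edges of the shortest free path from $[0]$ to $[2ne_1]$. This gives $2\hat c(\nu)\le2c-a$. ∎

## Appendix B: Algorithmic Properties: Proofs for Section 5

### B.1 The race

**Proof of Lemma 3.** Some candidate lies on $P(t)$, so by consistency the selected key is at most $\hat g(t)\le w^*$. The selected tail starts at a settled vertex $u$, and its arrival times are the values $\hat g\le g$. It is therefore leading, and consistency gives $g(u)+h(u)\le w^*$. This proves (b).

We next prove a claim: *if some $v_j$ with $j\ge1$ on a leading walk is ever settled, then $(v_0,v_1)\in E_\alpha$.*

After its first step, a leading walk visits neither $v_0$ nor $s$. Consider the earliest stage at which one of $v_1,\dots,v_k$, say $v_j$, is settled. Every edge evaluated so far starts at a vertex that was settled earlier. So no edge of the walk other than $(v_0,v_1)$ has been evaluated.

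Suppose that $(v_0,v_1)$ has not been evaluated either. Take the shortest free path to $v_0$, followed by $(v_0,\dots,v_j)$. It avoids all known collisions and has weight at most $g(v_j)=\hat g(v_j)$. By uniqueness it is $P(v_j)$. But $P(v_j)$ is fully evaluated, a contradiction. This proves the claim.

Since $t$ is eventually settled, the claim and (b) give (a).

For (c), note that the last evaluation is of a free edge into $t$. The selected path passed through $t$, so every candidate then had key at least $w^*$. This evaluation changes no value of $\hat g$ and lengthens no tail. By consistency, every $v$ with $\hat g(v)+h(v)<w^*$ therefore has a final tail of fewer than $\alpha$ edges.

Suppose that $\hat g(v)\le T$ at termination. Then this applies to $v$, and the start $x$ of its tail (or $x=v$ if the tail is empty) has $g(x)\le\hat g(v)\le T$. This contradicts the hypothesis. Hence $\hat g(v)>T$, and some edge of the walk was found in collision. Either that edge is $(v_0,v_1)$, or some $v_j$ with $j\ge1$ is settled and the claim applies. ∎

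### B.2 Breaking away from the wavefront

Fix $\delta\in(0,\frac12]$ and $\gamma>0$. An edge $(u,u')$ *escapes* if it begins a leading walk that ends in $\mathcal C\cap B(u,\delta R)$ with lead at least $\gamma R$. Let $\mathrm{Esc}$ be the set of escaping edges.

A point $z\in\mathbb R^D$ is *$A$-good* if some walk from $[z]$ has these three properties:

- its lead is at least $-A$ throughout;
- its lead is positive outside $B(z,A)$;
- it ends in $\mathcal C\cap B(z,\frac34\delta R)$ with lead at least $\gamma R$.

**Lemma 6.** *Let $\nu>0$, $\Delta=c-\hat c(\nu)$ and $\gamma\le\Delta\delta/5$. For every $\varepsilon>0$ there is $A$ such that, for large $R$, the points of $B(0,2R)$ that are not $A$-good have expected volume at most $\varepsilon R^D$. Moreover, for large $R$, an in-collision escaping edge lies within distance $A$ of every $A$-good point.*

*Proof.* Along a ray from the origin, $g$ grows on average at the largest possible rate. We use this to show that it grows at nearly that rate on most short stretches.

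Fix a length $K$, a unit vector $e$ and an offset $\tau\in[0,K)$. For $0\le j\le J=\lceil3R/K\rceil$, let $p_j=(\tau+jK)e$ and $x_j=[p_j]$. Write $d_j=d(p_j,p_{j+1})$ and $\hat d_j=\hat d(p_j,p_{j+1})$, and put
$$Y_j=|d_j-cK|+|\hat d_j-\hat cK|+\big(d_j+g(x_j)-g(x_{j+1})\big).$$
All three terms are nonnegative, and
$$g(x_{j+1})-g(x_j)-\hat d_j\ \ge\ \Delta K-Y_j.\tag{4}$$
The values of $g$ telescope. By Lemma 2, uniformly in $e$ and $\tau$,
$$\mathbb E\sum_{j<J}Y_j\le\varepsilon_KJK+o(R),\qquad\text{where }\varepsilon_K\to0\text{ as }K\to\infty.$$

Call an index $i$ *poor* if $\sum_{i\le l<j}Y_l>\Delta K(j-i)/2$ for some $j\in(i,J]$. As in Riesz's rising sun lemma, we can cover the poor indices by disjoint intervals $[i,j)$ of this kind, chosen greedily from the left. So there are at most $2\sum_jY_j/(\Delta K)$ poor indices.

Let $\pi_j$ be the lazy shortest path from $x_j$ to $x_{j+1}$, and put
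$$W_j=|x_j-p_j|+\hat d_j+\max_{x\in\mathcal C\cap\pi_j}d(x_j,x).$$
These variables are identically distributed. The path $\pi_j$ lies within distance $|x_j-p_j|+d_j$ of $p_j$, and this radius has all moments. So (3) and the Cauchy–Schwarz inequality give $\mathbb EW_j<\infty$.

Call $i$ *rough* if $W_j>A'+\Delta K(j-i)/4$ for some $j\ge i$. By a union bound, the probability of this tends to zero as $A'\to\infty$, uniformly in $R$.

Suppose that $|p_i|\le2R$ and that $i$ is neither poor nor rough. Follow $\pi_i,\pi_{i+1},\dots$ for $\lfloor\delta R/(2K)\rfloor$ segments. By (4), the lead at $x_j$ is at least $\Delta K(j-i)/2$. On $\pi_j$ it is therefore at least
$$\Delta K(j-i)/2-W_j\ \ge\ \Delta K(j-i)/4-A'.$$
A nonpositive lead on $\pi_j$ forces $K(j-i)\le4A'/\Delta$ and $W_j\le2A'$. It can thus occur only within $A=(2+4/\Delta)A'$ of $p_i$. The final lead is at least $\Delta\delta R/5$ for large $R$, and the endpoint is whp within $\frac34\delta R$ of $p_i$. In that case $p_i$ is $A$-good.

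Integrating over $e$ and $\tau$ in polar coordinates bounds the expected exceptional volume by
$$O(R^D)\,\big(\varepsilon_K/\Delta+\mathbb P(\text{rough})+o(1)\big).$$
Choosing $K$ and then $A'$ large proves the first assertion.

For the second, take the walk from a good point and restart it at the last place where its lead is minimal. That lead is at most $0$, so the place is in $B(z,A)$. The remaining walk is leading and ends with lead at least $\gamma R$. Its lead is positive after one step, so its first edge is in collision. ∎

### B.3 Reaching the target

**Lemma 7.** *Fix $\nu,\delta,\gamma>0$, and let $\alpha,k=o(R)$. Whp:*

*(a) $E_\infty$ lies within $\delta R$ of $R\,\mathsf{Heart}$, and $E_\alpha$ lies within $\delta R$ of $R\,\mathsf{Oval}$.*

*(b) An escaping edge $(u,u')$ is in $E_\infty$ if $B(u,\delta R)\subseteq R\,\mathsf{Heart}$. It is in $E_\alpha$ if $B(u,\delta R)\subseteq R\,\mathsf{Oval}$.*

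*(c) Every escaping edge in $B(0,R)$ belongs to $Z_k$.*

*Proof.* We argue deterministically from the estimates of Lemma 4 at scale $R$. For $v\in\mathcal C$ at distance $O(R)$ from the origin, they give
$$g(v)=c|v|+o(R),\qquad h(v)=\eta\hat c\,|v-Re_1|+o(R).$$
Outside $\mathcal C$ we have $g=\infty$.

(a) The statement for the oval follows from Lemma 3(b). For the heart, take leading simple paths from $u$ to $t$ with $u/R\to y\ne0$. We must show that $y\in\mathsf{Heart}$.

Scale positions by $1/R$ and arrival times by $1/(\hat cR)$. Since pockets are small, the path visits $\mathcal C$ at scaled time intervals $o(1)$. At these visits its position $x(T)$ satisfies
$$|x(T)-x(T')|\le|T-T'|+o(1),\qquad \mu|x(T)|\ge T-o(1).$$
A subsequence therefore converges to a $1$-Lipschitz curve from $y$ to $e_1$. This curve is defined on $[\mu|y|,T_1]$ for some $T_1\le\mu$, and its radius satisfies $r(T)\ge T/\mu$.

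Let $\omega$ be its angular speed. Since $\dot r^2+r^2\omega^2\le1$, the Cauchy–Schwarz inequality gives $\dot r+\kappa r\omega\le\mu$. Hence
$$\kappa\omega\le\frac{\mu^2}{T}-\frac{\dot r}{r}.$$
Integrating yields $\kappa\varphi(y)\le(\mu^2-1)\log(1/|y|)$, which says that $y\in\mathsf{Heart}$.

(b) Let the escaping walk end at $v$, at a time $T\le g(v)-\gamma R$.

If $v\in R\,\mathsf{Oval}$, then $T+h(v)\le w^*-\gamma R+o(R)$. Every $x$ within $\alpha$ edges of $v$ has $g(x)\ge g(v)-o(R)>T$. So Lemma 3(c) applies.

If $y=v/R\in\mathsf{Heart}$, join $y$ to $e_1$ by the planar spiral on which $\varphi$ is proportional to $\log(1/r)$. The constant of proportionality is at most $\kappa$, so arc length grows at most $\mu$ times as fast as $r$. Cut the spiral at points $y_i$ into boundedly many arcs of length at most $\varepsilon$. Extend the walk by lazy shortest paths through the vertices $[Ry_i]$.

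Each piece changes the lead by
$$R\big(c\,(|y_{i+1}|-|y_i|)-\hat c\,|y_{i+1}-y_i|\big)+o(R)\ \ge\ -o(R).$$
A piece has length at most $\hat c\varepsilon R+o(R)$, so within it the lead drops by at most $(1+c)\hat c\varepsilon R+o(R)$. For small $\varepsilon$ this is below $\gamma R/2$. The extended walk is thus leading and ends at $t$, and Lemma 3(a) applies.

(c) A lead of $\gamma R$ at $v$ forces $|v-u|\ge\gamma R/c-o(R)>k$. Erasing loops keeps the first edge and only decreases arrival times. The first $k$ edges of the resulting path are as required. ∎

To pass to expectations, note that all evaluated edges lie in $B(0,w^*+|s|)$. By (3) and Poisson moment bounds, the number of edges of $\mathcal G_{\nu_0}$ in this ball has $L^2$ norm $O(R^D)$. So $\mathbb E|E_\alpha|=O(R^D)$ uniformly in $\alpha$ and $\nu$, and events of probability $o(1)$ contribute $o(R^D)$.

**Proof of Theorem 1.** Given $B\subseteq S$, let $B'$ be the concentric ball of half the radius. Choose $\delta$ so that the $2\delta$-neighborhood of $B'$ lies in $B$, and put $\gamma=\Delta\delta/5$.

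By Lemma 6 and Markov's inequality, for suitable $A$, at least half of $RB'$ is $A$-good with probability at least $1-\varepsilon/2$. Each good point has an in-collision escaping edge within distance $A$, and each such edge serves a volume $O(A^D)$. By Lemma 7(b), whp all these edges are evaluated. This proves (b).

Since $S$ is compact and is the closure of its interior, (b) and Lemma 7(a) give (a). ∎

**Proof of Corollary 1.** The upper bound was shown above. The lower bound follows from Theorem 1(b) and $E_\infty\subseteq E_\alpha$.

For $\alpha=o(R)$, apply Theorem 1 to a closed ball in $\mathsf{Oval}\setminus\mathsf{Heart}$. This gives $\mathbb E|E_\alpha\setminus E_\infty|=\Omega(R^D)$.

Finally, take $C_1=6c/b$. By Lemma 5(a), whp every simple path from $s$ of weight at most $w^*$ has fewer than $C_1R$ edges. With $\alpha\ge C_1R$, LRA\* then selects $t$ in every iteration, as LazySP does. ∎

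### B.4 Long survival implies escape

**Lemma 8.** *Let $\nu<\nu'\le\nu_0$ and $\gamma\le(c-\hat c(\nu'))\delta/5$, and let $k,R\to\infty$. The expected number of edges in $B(0,R)$ that belong to $Z_k$ in $\mathcal G_\nu$ but do not escape in $\mathcal G_{\nu'}$ is $o(R^D)$.*

*Proof.* Take $a$ from Lemma 5(b). Given $\varepsilon$, take $A$ from Lemma 6 for $\mathcal G_{\nu'}$. Fix a large $n\ge3A/a$ and put $r=an/(4c)$. Eventually $k\ge2n$. For each edge of $Z_k$, choose a leading simple path witnessing this, as a function of the world at intensity $\nu$.

For $z\in B(0,R+1)$ consider three events.

1. Every chosen path starting in $B(z,1)$ can have its first $n$ edges shortened by $an$, as in Lemma 5(b).
2. In $B(z,4n)$ we have $d(x,y)\le c|x-y|+an/12$, and every pocket meeting this ball has fewer than $n$ vertices.
3. Every ball of radius $r$ centered in $B(z,3n)$ contains an $A$-good point.

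The number of edges in $B(z,1)$ has bounded second moment. So by Lemmas 4 and 5, for large $n$ the first two events fail with probability at most $\varepsilon$, uniformly in $z$ and $R$.

If the third event fails, at least a fraction $(r/4n)^D$ of $B(z,4n)$ is not good. By Fubini's theorem, such $z$ have expected volume at most $(16c/a)^D\varepsilon R^D$.

Suppose that all three events hold, and take a chosen path starting in $B(z,1)$. Shorten its first $n$ edges. It keeps its first edge and remains leading, because faulty samples have $g=\infty$. Continue along it, for at most $n$ more edges, to a vertex $v\in\mathcal C$. The lead at $v$ is at least $an$.

Choose a good point $z'$ within $r$ of $v$, and follow the shortest free path from $v$ to $[z']$. This path has weight at most $an/3$, so the lead drops by at most $2an/3$. The remaining lead is at least $A$, and we may append the walk from the good point. For large $R$, this shows that the first edge escapes.

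Finally, integrate over $z$ the number of exceptional edges in $B(z,1)$. By the Cauchy–Schwarz inequality, the expected total is $O(\sqrt\varepsilon R^D)$, with a constant independent of $\varepsilon$. ∎

**Proof of Theorem 2.** Fix small $\delta,\sigma>0$ and put $\gamma=(c-\hat c(\sigma))\delta/5$. Since $\hat c$ is nonincreasing, this $\gamma$ is admissible at every intensity at least $\sigma$. Let $F(\nu)$ be the expected number of escaping edges in $B(0,R)$, so that $F=O(R^D)$.

For $\sigma\le\nu\le\nu_0-\sigma$, Lemmas 7(c) and 8 give
$$\mathbb E\big|(Z_k\,\triangle\,\mathrm{Esc})\cap B(0,R)\big|\le F(\nu+\sigma)-F(\nu)+o(R^D).$$
The integral of the difference telescopes to at most $\sigma\sup F$. By dominated convergence,
$$\int_0^{\nu_0}\mathbb E\big|(Z_k\,\triangle\,\mathrm{Esc})\cap B(0,R)\big|\,d\nu\le O(\sigma R^D)+o(R^D),\tag{5}$$
where the implied constant depends on neither $\delta$ nor $\sigma$. The same bound holds for $Z_\alpha$.

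Discard the edges within $\delta R$ of the boundary of $R\,\mathsf{Heart}$ or of $R\,\mathsf{Oval}$, and those within $\alpha$ of $t$. On the remaining edges, Lemmas 3(b) and 7 give, whp,
$$\mathrm{Esc}\cap R\,\mathsf{Heart}\ \subseteq\ E_\infty\ \subseteq\ Z_\alpha\cap R\,\mathsf{Heart},$$
$$\mathrm{Esc}\cap R\,\mathsf{Oval}\ \subseteq\ E_\alpha\ \subseteq\ Z_\alpha\cap R\,\mathsf{Oval}.$$
By (5), both $\mathrm{Esc}$ and $Z_\alpha$ may be replaced by $Z_k$ at an integrated cost of $O(\sigma R^D)+o(R^D)$.

Both boundaries have volume zero. So the expected number of discarded edges, integrated over $\nu$ and divided by $R^D$, vanishes as $R\to\infty$ and then $\delta\to0$. Letting $\sigma\to0$ completes the proof. ∎

**Proof of Corollary 2.** Take $k=\alpha$, and let $I(\alpha,R)$ be the integral in Theorem 2 divided by $R^D$. Then $\lim_{\alpha\to\infty}\limsup_{R\to\infty}I(\alpha,R)=0$. Otherwise, a sequence with $\alpha\to\infty$ and $R\ge\alpha^2$ would contradict the theorem.

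The law of $Z_\alpha$ is invariant under rotations about the origin. Its intensity is therefore a radial function $f(|z|)$, bounded by the intensity of all oriented edges. For either shape $S$,
$$R^{-D}\,\mathbb E|Z_\alpha\cap RS|=\int_Sf(R|x|)\,dx.$$
Let $\bar f_L=(\log L)^{-1}\int_1^Lf(R)\,dR/R$. Replacing $f(R)$ by $f(R|x|)$ changes this average by $O\big(\big|\log|x|\big|/\log L\big)$. The logarithmic average of the display is thus $\operatorname{vol}(S)\bar f_L+O(1/\log L)$. Hence
$$\lim_{\alpha\to\infty}\limsup_{L\to\infty}\int_0^{\nu_0}\big|\operatorname{vol}(\mathsf{Heart})N_\alpha(L)-\operatorname{vol}(\mathsf{Oval})N_\infty(L)\big|\,d\nu=0.$$

By Corollary 1, $\liminf_L\operatorname{vol}(\mathsf{Heart})N_\infty(L)>0$ for each $\nu>0$. Outside a set of $\nu$ of arbitrarily small measure, this quantity is therefore uniformly bounded below for large $L$. Dividing by it and applying Markov's inequality proves the first assertion.

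In the plane, each area is $\int_0^\pi r(\varphi)^2\,d\varphi$, where $r(\varphi)$ is the boundary radius. For the heart this equals $\frac\kappa2(1-e^{-2\pi/\kappa})$. For the oval, (1) gives $r=(\sqrt{1+\xi^2}-\xi)^2$ with $\xi=\sin(\varphi/2)/\kappa$. Expanding and substituting $x=\cos(\varphi/2)$, its area is
$$\pi\Big(1+\frac4{\kappa^2}+\frac3{\kappa^4}\Big)-\frac8{\kappa^4}\int_0^1(\kappa^2+2-2x^2)\sqrt{\mu^2-x^2}\,dx=\frac{2\mu^2}{\kappa^4}\big((\kappa^2+3)\arctan\kappa-3\kappa\big).$$
The quotient of the two areas is (2). ∎

### B.5 Graph operations

**Proof of Theorem 3.** Take a ball $B\subseteq\mathsf{Heart}\cap B(0,\frac14)$. By Theorem 1(b), with probability at least $\frac12$, the set $E_\infty$ has $\Omega(R^D)$ in-collision edges in $RB$. Every lookahead evaluates all of them.

When LRA\* evaluates one of these edges, the selected tail has $\alpha$ edges or ends at $t$. Whp it thus has at least $\min(\alpha,R/2)$ edges. Every node on that tail beyond the colliding edge loses its path, and is updated or removed. This proves the lower bound.

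LWA\* makes $O(1)$ node updates for each edge leaving a settled vertex. Its expected cost is therefore $O((c_{\rm eval}+c_{\rm node})R^D)$. Any lookahead that costs no more has $\min(\alpha,R)\le C_2(1+c_{\rm eval}/c_{\rm node})$. For large $R$, this minimum must be $\alpha$. ∎
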